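# Decentralized Online Fréchet Means up to the Hemisphere: Logarithmic Regret without Geodesic Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized online Fréchet-mean problem on a geodesic ball of radius $r$ in a manifold with sectional curvature at most $1$. Known logarithmic regret bounds need geodesically convex (g-convex) losses, which on the sphere confines them to $r\le\pi/4$. We show that the true threshold is $\pi/2$. First, below this radius, a gossip algorithm that attaches a mass to each iterate has regret $r\tan r\,\log T+O(1)$ on every connected network, and no smaller dimension-free coefficient is possible. In contrast, Riemannian gradient descent has linear regret for every decaying step-size schedule once $r$ is close to $\pi/2$. Next, on the closed hemisphere of $\mathbb S^d$, the centralized minimax regret is $\big(3(d-1)+\pi^2/4+o(1)\big)\log T$. Finally, at radius $\pi/2+\varepsilon$, it is of order $\sqrt{\varepsilon T}$ up to logarithmic factors.

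## I. Introduction

In the online Fréchet-mean problem, $n$ agents track the center of a stream of manifold-valued data. At round $t$, agent $i$ chooses a point and then observes a datum $z_{i,t}$. Its choice is charged the mean squared distance to the data of all agents. *Regret* compares the cumulative charge with that of the best fixed point.

Cai, Sahinoglu and Shahrampour [1] proved $O(\log T)$ decentralized regret for strongly g-convex losses, and both of their experiments are Fréchet-mean problems. On the sphere they use a cap of radius $7\pi/32$, just below $\pi/4$. Their analysis cannot go much further. On a cap of radius $r$, the modulus of convexity of the squared distance is $4r\cot 2r$, which is negative for $\pi/4<r<\pi/2$. Yet Fréchet means remain unique for all $r<\pi/2$ [14], [15]. This suggests the following question.

> *Up to which radius does the online Fréchet-mean problem admit logarithmic regret, and what happens at that radius?*

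There are three difficulties. First, beyond $\pi/4$, both the gradient inequality and the consensus analysis of [1] are lost, and we show that eventually the algorithm itself fails. Second, on the closed hemisphere, the losses are nonsmooth at antipodal pairs and the mean need not be unique. Third, the hardest data on the hemisphere are not symmetric about the pole, so the natural candidate $d\pi^2/4$ for the optimal coefficient is wrong.

*Contributions:*

- **Logarithmic regret at twice the radius.** We give a decentralized algorithm with regret $r\tan r\,\log T+O(1)$ (Theorem III.2) and show that this is the best dimension-free coefficient (Theorem III.3). Its consensus step contracts at the Euclidean rate (Lemma III.1).
- **Failure of scheduled gradient descent.** For $r$ close to $\pi/2$, no decaying schedule gives the algorithm of [1] sublinear regret (Theorem III.4).
- **The transition at the hemisphere.** We find the exact centralized minimax coefficient at $r=\pi/2$ (Theorem IV.2) and show that regret is polynomial for every larger radius (Theorem IV.3).

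**Table I.** Regret for Fréchet-mean losses on a cap of $\mathbb S^d$. cent: centralized; dec: decentralized.

| Reference | Radius | Setting | Regret |
|---|---|---|---|
| Wang et al. [3] | $r<\pi/4$ | cent | $O(\log T)$ |
| Cai et al. [1] | $r<\pi/4$ | dec | $O\big(\log T/(1-\sigma_2(W))\big)$ |
| **This work** | $r<\pi/2$ | dec | at most $r\tan r\,\log T+O(1)$ |
| **This work** | $r=\pi/2$ | cent | $(3(d-1)+\pi^2/4+o(1))\log T$ |
| **This work** | $r=\pi/2$ | dec | $\Theta(\log T)$ |
| **This work** | $r=\pi/2+\varepsilon$ | dec | $\tilde\Theta(\sqrt{\varepsilon T})$ |

### A. Related Work

*(i) Online optimization in Euclidean spaces.* For squared distances on a Euclidean ball, the minimax regret is asymptotic to $r^2\log T$ [8]. We use several established tools: exponential weights for mixable losses [9], [21], their minimax link to the central condition [10], stochastic lower bounds through Jensen gaps [11], and interleaving to handle delays [12]. Gradient descent on losses that are convex after a change of coordinates is studied in [13], under a compatibility condition on that change.

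*(ii) Fréchet means under positive curvature.* Uniqueness below the hemisphere is due to Kendall [14] and Afsari [15]. Boukhateb, Brunel and Stromme [16] recently studied barycenters in large $\mathrm{CAT}(\kappa)$ spaces by transferring cosine inequalities to the Fréchet function. Schötz [17] treats variance inequalities and risk bounds for independent samples, including their breakdown at the threshold in infinite dimension. Our concern is adversarial data. The weights $\rho/\sin\rho$ below also appear in fixed-point iterations for spherical means [18], and our weighted points form the classical Euclidean cone [19].

*(iii) Online Riemannian optimization.* The centralized bounds [3], [7] and the decentralized bounds [1], [2], [4] require g-convex losses. The more recent curvature-independent bounds [5], [6] also require convexity and concern Hadamard manifolds. To our knowledge, no logarithmic regret bound was known for caps of radius above $\pi/4$.

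## II. Preliminary

### A. Background on Riemannian Geometry

Let $\mathcal M$ be a smooth complete Riemannian manifold of dimension $d\ge2$, with distance $d(\cdot,\cdot)$. Let $\mathcal X$ be the closed ball of radius $r$ around a point $o$. Put $g(c)=\arccos^2c$ and $\omega(\rho)=\rho/\sin\rho\ge1$. Since $1-\rho\cot\rho\ge\rho^2/3$ on $[0,\pi)$,

$$g'(\cos\rho)=-2\omega(\rho),\qquad g''(\cos\rho)=\frac{2(1-\rho\cot\rho)}{\sin^2\rho}\ge\frac23. \tag{1}$$

Thus the squared distance is a convex decreasing function of the cosine of the distance.

For $b,x\in\mathcal X$ and $\rho=d(b,x)$, define the unit vector
$$E_bx=\Big(\cos\rho,\ \frac{\sin\rho}{\rho}\operatorname{Log}_bx\Big)\in\mathbb R\times T_b\mathcal M .$$
Under Assumption II.2 below, $\mathcal X$ is g-convex [20], and there is a constant $C_{\mathcal X}$ with

$$0\le\langle E_bx,E_by\rangle-\cos d(x,y)\le C_{\mathcal X}\,d^2(b,x)\,d^2(b,y). \tag{2}$$

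The left inequality holds because the segment from $x$ to $y$ stays in $\mathcal X$, where $E_b$ does not increase lengths, by Rauch's theorem. For the right inequality, the middle expression is smooth in $(\operatorname{Log}_bx,\operatorname{Log}_by)$. It vanishes to second order in either argument when that argument is zero, so Taylor's formula in both arguments gives the bound.

### B. Network Model, Consensus Update, and Regret

At round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$, observes $z_{i,t}\in\mathcal X$, and exchanges one message with each neighbor. Under Assumption II.2, observing $z_{i,t}$ is equivalent to observing the gradient $-2\operatorname{Log}_{x_{i,t}}z_{i,t}$. As in [1], the regret is

$$\mathrm{Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\qquad f_t(x)=\frac1n\sum_{i=1}^nd^2(x,z_{i,t}).$$

For a cap of $\mathbb S^d$ and a given network, $\mathcal R_T(r,d)$ denotes the minimax expected regret. Algorithms may randomize and send arbitrary messages, and the data are fixed in advance. We write $\Delta$ for the diameter of the network, with $\Delta=1$ if $n=1$. The case $\Delta=1$ is the centralized problem.

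A *weighted point* $S=ax$ has a mass $|S|=a>0$ and a location $x\in\mathcal X$. Ordinary points have mass one. Set
$$(ax)\cdot(a'x')=aa'\cos d(x,x'),\qquad d_C^2(S,S')=|S|^2+|S'|^2-2S\cdot S' .$$
Then $d_C$ is the Euclidean cone metric [19, I.5]. The *sum* $\bigoplus_kP_k$ is the weighted point whose mass is $\max_{y\in\mathcal X}\sum_kP_k\cdot y$ and whose location is the maximizer (unique by Lemma VII.1). On the sphere this is vector addition.

For a family $(S_i)_{i\le n}$, let $\bar S=\bigoplus_i\frac1nS_i$ and
$$\operatorname{Var}(S)=\min_U\frac1n\sum_id_C^2(S_i,U)=\frac1n\sum_i|S_i|^2-|\bar S|^2 .$$
The minimum is attained at $U=\bar S$.

### C. Assumptions

**Assumption II.1.** The network is connected. Its weight matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with second singular value $\sigma_2(W)<1$.

**Assumption II.2.** The sectional curvature is at most $1$, and $r<r_{\rm cx}:=\frac12\min\{r_{\rm inj},\pi\}$, where $r_{\rm inj}$ is the injectivity radius.

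Any positive upper curvature bound can be normalized to $1$. In [1], the *diameter* of $\mathcal X$ must be below $r_{\rm cx}$, whereas here only the radius must be. Section IV works on the sphere without Assumption II.2.

## III. Decentralized Online Fréchet Means: Below the Hemisphere

Each agent keeps a weighted point $S_{i,t}$, starting from $S_{i,1}=o$, and plays its location $x_{i,t}$. With $\omega_{i,t}=\omega(d(x_{i,t},z_{i,t}))$, it performs two updates:

$$P_{i,t}=S_{i,t}\oplus\omega_{i,t}z_{i,t}, \tag{I}$$
$$S_{i,t+1}=\bigoplus_{j:\,w_{ij}>0}w_{ij}P_{j,t}. \tag{II}$$

Step (I) moves along the geodesic toward $z_{i,t}$. It is a gradient step whose length is governed by the accumulated mass instead of a schedule. Step (II) is the consensus step, and each message is one point and one scalar. On the sphere, the whole update is $S_{i,t+1}=\sum_jw_{ij}(S_{j,t}+\omega_{j,t}z_{j,t})$.

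**Lemma III.1 (Network error).** *Under Assumptions II.1 and II.2, $\operatorname{Var}(S_{t+1})\le\sigma_2^2(W)\operatorname{Var}(P_t)$. Consequently, for all $t$,*
$$\sqrt{\operatorname{Var}(S_t)}\le\frac{\sigma_2(W)}{1-\sigma_2(W)}\,\omega(2r).$$

**Theorem III.2.** *Under Assumptions II.1 and II.2, Steps (I) and (II) guarantee*
$$\mathrm{Reg}(T)\le r\tan r\,\log T+R$$
*for all $T$ and all data, where $R$ depends only on $\mathcal M$, $\mathcal X$ and $W$.*

**Theorem III.3.** *For every network and every $r<\pi/2$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(r,d)}{\log T}\ge\frac{d\,r^2}{1+(d-1)r\cot r}.$$
*The right side tends to $r\tan r$ as $d\to\infty$.*

The data-dependent step length cannot be replaced by a decaying schedule. The algorithm of [1] takes a projected Riemannian gradient step of size $\eta_t$, followed by a consensus step, from a common initial point.

**Theorem III.4.** *There are $r_0<\pi/2$ and $c>0$ with the following property. Consider a cap of $\mathbb S^d$ of radius $r\in[r_0,\pi/2)$ and any nonincreasing positive sequence $\eta_t\to0$. For every sufficiently large $T$, there are data on which the algorithm of [1] has $\mathrm{Reg}(T)\ge cT$.*

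## IV. Decentralized Online Fréchet Means: At and Beyond the Hemisphere

The coefficient $r\tan r$ diverges at $\pi/2$, so the critical radius needs another algorithm. Let $\mathcal X$ be the closed hemisphere, and first suppose $\Delta=1$. Let $Q_t$ be the probability measure on the *whole* sphere with density proportional to $\exp(-\frac16\sum_{s<t}f_s)$. All agents play

$$x_t\in\arg\min_{x\in\mathcal X}\max_{z\in\mathcal X}\big[d^2(x,z)-m_t(z)\big],\qquad m_t(z)=-6\log\int e^{-d^2(y,z)/6}\,dQ_t(y). \tag{I'}$$

For $\Delta>1$, the agents flood their data and run one copy of this rule for each residue class of $t$ modulo $\Delta$.

Mixability would only say that the value of (I') is nonpositive, which gives the coefficient $3d$. The next lemma extracts a further gain from the fact that $Q_t$ cannot concentrate below the scale $t^{-1/2}$.

**Lemma IV.1.** *Uniformly over the data, the min–max value in (I') is at most $-(3-\pi^2/4-o(1))/t$ as $t\to\infty$.*

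**Theorem IV.2.** *Let $c_d=3(d-1)+\pi^2/4$. For every connected network,*
$$(c_d-o(1))\log T\le\mathcal R_T(\pi/2,d)\le(\Delta c_d+o(1))\log T .$$
*In particular, the centralized minimax regret is asymptotic to $c_d\log T$.*

**Remark.** Data placed symmetrically on the equator give only $d\pi^2/4<c_d$. Our harder instances consist of a frequent, nearly antipodal pair and $d-1$ rare points, and their mean is close to the equator.

**Theorem IV.3.** *For every connected network there are $c,C>0$, depending only on $d$ and $\Delta$, such that for all $\varepsilon\in(0,\pi/2]$ and $T\ge\max\{2,1/\varepsilon\}$,*
$$c\sqrt{\varepsilon T}\le\mathcal R_T(\pi/2+\varepsilon,d)\le C\big(\log T+\sqrt{\varepsilon T\log T}\big).$$

Hence logarithmic regret is attainable on a spherical cap if and only if $r\le\pi/2$.

## V. Numerical Example

The bounds also improve on [1] within the convex regime. Its sphere experiment has $d=7$ and $r=7\pi/32$, with Lipschitz constant $L=4r$ and modulus $\mu=4r\cot2r$. The coefficient of $\log T$ in its full-information bound exceeds $4L^2/\mu>55$. Theorems III.2 and III.3 place the minimax coefficient between $0.548$ and $0.564$ for every network satisfying Assumption II.1. These numbers are evaluations of the formulas, not simulations.

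## VI. Conclusion, Limitations, and Future Work

For Fréchet means, logarithmic regret persists to twice the radius at which g-convexity ends, and stops exactly at the hemisphere.

Several points remain open. We do not track the constant $R$, and Step (II) requires an inner maximization on general manifolds. We make no efficiency claim for the algorithms of Section IV. The exact coefficient is unknown for fixed $d$ and $r<\pi/2$, and at $r=\pi/2$ when $\Delta>1$. Theorem IV.3 leaves a logarithmic gap.

## VII. Appendix

### A. Proof of Lemma III.1

**Lemma VII.1 (Superadditivity).** *If $S=\bigoplus_kP_k$ has location $x$, then $\sum_kE_xP_k=E_xS$, where $E_x(ay):=aE_xy$. Moreover, $\sum_kP_k\cdot y\le S\cdot y$ for all $y\in\mathcal X$.*

*Proof.* Write $P_k=a_kx_k$. The maximum defining $S$ is positive, as the choice $y=o$ shows. The gradient of $y\mapsto\sum_kP_k\cdot y$ at $x$ is $v=\sum_ka_k\operatorname{Log}_xx_k/\omega(d(x,x_k))$. Optimality gives $\langle v,\operatorname{Log}_xx_k\rangle\le0$ for every $k$, so $\|v\|^2\le0$. This proves the first claim. The second follows from the left inequality in (2). ∎

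Let $b$ be the location of $\bar P_t$. The vectors $E_bP_{j,t}$ have mean $E_b\bar P_t$ and Euclidean variance $\operatorname{Var}(P_t)$. By (2),
$$|S_{i,t+1}|=\sum_jw_{ij}P_{j,t}\cdot x_{i,t+1}\le\Big\|\sum_jw_{ij}E_bP_{j,t}\Big\| .$$
Therefore $\frac1n\sum_i|S_{i,t+1}|^2\le|\bar P_t|^2+\sigma_2^2(W)\operatorname{Var}(P_t)$. Superadditivity gives $|\bar S_{t+1}|\ge\frac1n\sum_iS_{i,t+1}\cdot b\ge|\bar P_t|$. Subtracting the squares proves the contraction.

Lemma VII.1 applied to Step (I) gives $d_C(P_{i,t},S_{i,t})=\omega_{i,t}\le\omega(2r)$. By Minkowski's inequality, $\sqrt{\operatorname{Var}(P_t)}\le\sqrt{\operatorname{Var}(S_t)}+\omega(2r)$. Induction from $\operatorname{Var}(S_1)=0$ finishes the proof. ∎

### B. Proof of Theorem III.2

Implicit constants depend only on $\mathcal M$, $\mathcal X$ and $W$. Write $\bar S_t=M_t\bar x_t$ and $\rho_{i,t}=d(\bar x_t,z_{i,t})$, and define
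$$\alpha_t=\frac1n\sum_i\omega_{i,t}\cos\rho_{i,t},\qquad q_t=\frac1n\sum_i\omega_{i,t}\,\rho_{i,t}\sin\rho_{i,t}.$$

*Step 1: Growth of the mass.* Iterating superadditivity and using $o\cdot y>0$ gives

$$\sum_{s\le t}\frac1n\sum_i\omega_{i,s}\,z_{i,s}\cdot y\le M_{t+1}\qquad(y\in\mathcal X). \tag{3}$$

Taking $y=o$ shows $M_{t+1}\ge t\cos r$. Masses are subadditive, so $M_t=\Theta(t)$.

If $S=\bigoplus_kp_kP_k$ for a probability vector $p$, then $d_C^2(S,U)\le\sum_kp_kd_C^2(P_k,U)$, by Lemma VII.1 and $|S|\le\sum_kp_k|P_k|$. With Lemma III.1, this puts $S_{i,t}$, $P_{i,t}$, $S_{i,t+1}$ and $\bar S_{t+1}$ within cone distance $O(1)$ of $\bar S_t$. Their masses are therefore $M_t+O(1)$, and their locations are within $O(1/t)$ of $\bar x_t$.

*Step 2: The mass increment.* Let $y=\bar x_{t+1}$. By Step 1 and the right inequality in (2), superadditivity at $y$ is an equality up to $O(t^{-2})$ in both (I) and (II). With $E=E_{\bar x_t}$, we get
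$$M_{t+1}=\frac1n\sum_iS_{i,t+1}\cdot y\le\frac1n\sum_i\big(S_{i,t}\cdot y+\omega_{i,t}z_{i,t}\cdot y\big)+O(t^{-2})\le\Big\|E\bar S_t+\frac1n\sum_i\omega_{i,t}Ez_{i,t}\Big\|+O(t^{-2}).$$
The first coordinate of the last vector is $M_t+\alpha_t$. Its remaining part has squared norm at most $\frac1n\sum_i\omega_{i,t}^2\sin^2\rho_{i,t}$. This equals $q_t+O(1/t)$, because $\omega_{i,t}\sin\rho_{i,t}=\rho_{i,t}+O(1/t)$. Hence

$$M_{t+1}-M_t-\alpha_t\le\frac{q_t}{2M_t}+O(t^{-2}). \tag{4}$$

*Step 3: Regret in terms of mass.* Lemma VII.1 gives $\sum_i|S_{i,t}|\operatorname{Log}_{\bar x_t}x_{i,t}/\omega(d(\bar x_t,x_{i,t}))=0$. By Step 1, it follows that $\sum_i\operatorname{Log}_{\bar x_t}x_{i,t}=O(t^{-2})$. The losses are uniformly smooth, so $\frac1n\sum_if_t(x_{i,t})\le f_t(\bar x_t)+O(t^{-2})$.

Let $x^*$ be the comparator. The tangent line of $g$ at $z_{i,t}\cdot x_{i,t}$ has slope $-2\omega_{i,t}$. It lies below $g$ at $z_{i,t}\cdot x^*$ and within $O(t^{-2})$ of $g$ at $z_{i,t}\cdot\bar x_t$. Thus
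$$f_t(\bar x_t)-f_t(x^*)\le\frac2n\sum_i\omega_{i,t}z_{i,t}\cdot x^*-2\alpha_t+O(t^{-2}).$$
Summing and applying (3) and (4) yields

$$\mathrm{Reg}(T)\le\sum_{t\le T}\frac{q_t}{M_t}+O(1). \tag{5}$$

*Step 4: The coefficient.* As a function of $\cos\rho$, the quantity $\rho\sin\rho$ has the decreasing derivative $-(1+\rho\cot\rho)$. With $\beta=1+r\cot r$, its tangent line at $\cos r$ gives
$$\rho\sin\rho\le(r\tan r+\beta)\cos r-\beta\cos\rho .$$
Put $A_t=1+\sum_{s\le t}q_s$. By (3) with $y=o$, and then by (4),
$$A_t\le1+(r\tan r+\beta)M_{t+1}-\beta\sum_{s\le t}\alpha_s\le r\tan r\,\big(M_t+O(\log 2t)\big).$$
Consequently $q_t/M_t\le r\tan r\,q_t/A_t+O(t^{-2}\log2t)$. Finally, $\sum_{t\le T}q_t/A_t\le\log A_T\le\log T+O(1)$. Substituting in (5) proves the theorem. ∎

### C. Proof of Theorem III.3

From now on $\mathcal M=\mathbb S^d\subset\mathbb R^{d+1}$. In all lower bounds, every agent receives the same datum.

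Let $\nu$ be a finitely supported probability measure and $F_\nu(x)=\int d^2(x,z)\,d\nu(z)$. Let $b$ be a critical point of $F_\nu$ that is antipodal to no atom. Write $\operatorname{Log}_bz=\rho u$ with $\|u\|=1$, so that $\int\rho u\,d\nu=0$, and put
$$a=\int\rho\cot\rho\,d\nu,\qquad H=aI+\int(1-\rho\cot\rho)uu^\top d\nu,\qquad\Sigma=\int\rho^2uu^\top d\nu .$$
The Hessian of $F_\nu$ at $b$ is $2H$. Since $\omega(\rho)z=\rho\cot\rho\;b+\rho u$, we obtain the first relation below, and (1) then gives the second:

$$\int\omega(\rho)z\,d\nu=ab,\qquad F_\nu(y)\ge F_\nu(b)+2a(1-\langle b,y\rangle)+\frac13\int\langle y-b,z\rangle^2d\nu . \tag{6}$$

**Lemma VII.2.** *Suppose that $\nu$ is supported in $\mathcal X$, that $b$ is an interior point and the unique minimizer of $F_\nu$ on $\mathcal X$, and that $H\succ0$. Then $\liminf_T\mathcal R_T(r,d)/\log T\ge\operatorname{tr}(H^{-1}\Sigma)$.*

*Proof.* For $p$ supported on the atoms of $\nu$, let $V(p)=\min_{\mathcal X}F_p$. This function is concave. By the implicit function theorem, it is smooth near $\nu$. Its second derivative in a direction $\dot p$ is $-2v^\top H_p^{-1}v$, where $v=\int\operatorname{Log}_{b_p}z\,d\dot p$, and $b_p$ and $H_p$ correspond to $p$.

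Fix a large $N$ and use a Pólya urn: $p_1=\nu$, $z_t\sim p_t$, and $p_{t+1}=p_t+(\delta_{z_t}-p_t)/(N+t)$. Every agent's expected loss at round $t$ is at least $\mathbb EV(p_t)$. The comparator's total loss is at most $(N+T)V(p_{T+1})$. Summation by parts gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\sum_{t\le T}(N+t)\,\mathbb E\big[V(p_t)-V(p_{t+1})\big]-NV(\nu).$$

By concavity, each conditional expected decrement is nonnegative. Given $\epsilon>0$, it is at least $(\operatorname{tr}(H^{-1}\Sigma)-\epsilon)/(N+t)^2$ when $N$ is large and $p_t$ lies in a small fixed neighborhood of $\nu$. Since $\mathbb E\|p_t-\nu\|^2\le2/N$, that event has probability $1-O(1/N)$. Let $T\to\infty$, then $N\to\infty$, then $\epsilon\to0$. ∎

Let $e_1,\dots,e_d$ be an orthonormal basis of $o^\perp$, and take $\nu$ uniform on the points $\operatorname{Exp}_o(\pm re_k)$. Then $b=o$ is the unique minimizer by (6). We have $H=\frac1d(1+(d-1)r\cot r)I$ and $\Sigma=\frac{r^2}dI$, so Lemma VII.2 proves the theorem. ∎

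### D. Proof of Theorem III.4

With identical data, the agents coincide and consensus has no effect. Once $h_t:=2\eta_t\le1$, the projection is inactive and $x_{t+1}=\operatorname{Exp}_{x_t}(h_t\operatorname{Log}_{x_t}z_t)$. We take $r_0\ge1$.

Suppose first that $\sum_th_t<\infty$. After some fixed round $t_0$, the iterate moves by at most $1/2$ in total. Repeating a datum at distance at least $1$ from $x_{t_0}$ gives regret at least $T/4-O(t_0)$. From now on assume $\sum_th_t=\infty$.

*Step 1: A profitable sweep.* Parametrize a great circle in the equator by angle. Let $y^0$, $x^0(s)$ and $z^0(s)$ have angles $0$, $3s$ and $3s+3$, for $s\in[0,1]$. Then $\dot x^0=\operatorname{Log}_{x^0}z^0$. The quantity $d^2(x^0,z^0)-d^2(y^0,z^0)$ is always at least $9-\pi^2>-0.9$, and exceeds $5.8$ for $s\ge1/2$.

Let $y$ and $z(s)$ be the points of $\mathcal X$ nearest to $y^0$ and $z^0(s)$. Since $3<\pi$, the vector field is smooth near the reference trajectory. By convergence of Euler's method, there is $\delta\in(0,1/2)$ with the following property. Suppose that $\pi/2-r$, the steps and the initial distance to $y$ are at most $\delta$, and that the data follow $z(s)$ with $s$ advancing by $h_t$ per round. Then the regret against $y$ is at least $-1$ in each round with $s<1/2$, and at least $5$ in each round with $s\ge1/2$. Put $r_0=\pi/2-\delta$.

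*Step 2: Repetition.* Give round $t$ the clock time $\tau_t=\sum_{s<t}h_s$. Fix $t_0$ with $h_{t_0}\le\delta$, and an integer $\Lambda$ with $\pi e^{1-\Lambda}\le\delta$. Working backward from $\tau_{T+1}$, pack $[\tau_{t_0},\tau_{T+1})$ with cycles of length $\Lambda+1$.

In the last clock unit of each cycle, run the sweep. In all other rounds, present $y$. These other rounds have nonnegative regret against $y$. After $t_0$, each of them multiplies $d(x_t,y)$ by $1-h_t$, so every sweep starts within $\delta$ of $y$.

Let $N_k\ge1$ count the rounds in the last half unit of cycle $k$. Since $h_t$ is nonincreasing, any earlier half unit contains at most $N_k+1$ rounds. Cycle $k$ therefore contributes regret at least $5N_k-(N_k+1)\ge3N_k$, and has at most $(4\Lambda+4)N_k$ rounds. At most $t_0+(4\Lambda+4)N_1$ rounds precede the first cycle. Hence $\mathrm{Reg}(T)\ge3(T-t_0)/(8\Lambda+8)$. ∎

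### E. Proof of Lemma IV.1

Along unit-speed great circles, $d^2(\cdot,z)$ has second derivative at most $2$ in the sense of distributions. The log-density of $Q_t$ therefore has second derivative at least $-t/3$. The next lemma uses only this property.

**Lemma VII.3 (Anti-concentration).** *Consider any sequence $t\to\infty$, with arbitrary data histories, points $z_t\in\mathbb S^d$ and numbers $\rho_t\to\rho_\infty$ in $[0,\pi]$. Then*
$$\liminf\ \frac t3\int\min\big\{(d(y,z_t)-\rho_t)^2,\ t^{-1/2}\big\}\,dQ_t(y)$$
*is at least $2/5$. It is at least $1$ if $0<\rho_\infty<\pi$.*

*Proof.* Replacing $(z_t,\rho_t)$ by $(-z_t,\pi-\rho_t)$ if necessary, assume $\rho_t\le\pi/2$. Put $\beta=t/3$ and $X_t=\sqrt\beta\,(d(y,z_t)-\rho_t)$. Pass to a subsequence attaining the limit inferior, which we may assume finite. Then $X_t$ is tight.

The density of $d(y,z_t)$ is proportional to $h(s)\sin^{d-1}s$, where $h(s)$ averages the density of $Q_t$ at $\operatorname{Exp}_{z_t}(su)$ over unit vectors $u$. The function $h$ is even. Also $e^{\beta s^2/2}h(s)$ is log-convex, being an average of log-convex functions. Along a further subsequence, one of two cases holds.

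(a) $\sqrt\beta\rho_t\to\infty$. Then $X_t$ has density $e^{\varphi_t}q$, where $q$ is the standard normal density and $\varphi_t''\ge-o(1)$ on compact sets.

(b) $\sqrt\beta\rho_t$ converges. Then $\sqrt\beta\,d(y,z_t)$ has density $(1+o(1))e^{\varphi_t}q$ on compact sets. Here $q(s)\propto s^{d-1}e^{-s^2/2}\mathbf 1_{s>0}$ is the chi density, and $\varphi_t$ is even and convex.

In both cases the $\varphi_t$ are locally bounded above. Indeed, the total mass is one, and a convex function is at least its value at $s$ on one side of $s$. Tightness prevents divergence to $-\infty$. A subsequence of the densities therefore converges to a probability density $p=e^\varphi q$ with $\varphi$ convex, and nondecreasing on $[0,\infty)$ in case (b). By Fatou's lemma, the limit inferior is at least $\operatorname{Var}(p)$.

Choose $c$ so that $p_c=p(\cdot+c)$ has the same mean as $q$. In case (b), $c\ge0$. On the support of $q$, the function $\log(p_c/q)$ is convex. It is $\varphi(s+c)$ plus an affine function, plus the convex term $(d-1)\log(1+c/s)$ in case (b). So $\{p_c<q\}$ is an interval. Unless $p_c=q$, equality of the masses and means forces this interval to have finite endpoints $s_1,s_2$. Then
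$$\operatorname{Var}(p)-\operatorname{Var}(q)=\int(s-s_1)(s-s_2)(p_c-q)\,ds\ge0 .$$

In case (a), $\operatorname{Var}(q)=1$. In case (b), it equals $2-\pi/2$ for $d=2$ and $3-8/\pi$ for $d=3$. For $d\ge4$, the Cramér–Rao inequality bounds it below by $(1+\frac{d-1}{d-2})^{-1}$. All these values are at least $2/5$. ∎

*Step 1: Duality.* Write points of the hemisphere as $x=\xi+\sqrt{1-\|\xi\|^2}\,o$ with $\xi\perp o$. For $z\in\mathcal X$, the function $\langle x,z\rangle$ is concave in $\xi$, so $d^2(x,z)$ is convex in $\xi$ by (1). By the minimax theorem, the value of (I') is
$$\max_\nu\Big[\min_{\mathcal X}F_\nu-\int m_t\,d\nu\Big].$$
By continuity, it suffices to bound this expression for finitely supported $\nu$ in the open hemisphere. Let $b$ minimize $F_\nu$ on $\mathcal X$. As in Lemma VII.1, $b$ is a critical point. Taking the inner product of the first relation in (6) with $o$ shows that $a>0$.

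*Step 2: An exact remainder.* Let $k=e^{-g/6}$ and $\chi(\rho)=3(1-\rho\cot\rho)-\rho^2$, which is positive on $(0,\pi)$. By (1), at $c=\cos\rho$,
$$\frac{k'}k=\frac{\omega(\rho)}3,\qquad\frac{k''}k=-\frac{\chi(\rho)}{9\sin^2\rho}.$$
Taylor's formula gives $1-\frac{k(\cos\sigma)}{k(\cos\rho)}=J(\rho,\sigma)-\frac{\omega(\rho)}3(\cos\sigma-\cos\rho)$, where
$$J(\rho,\sigma)=\int_\rho^\sigma\frac{k(\cos u)}{k(\cos\rho)}\,\frac{\chi(u)}{9\sin u}\,(\cos u-\cos\sigma)\,du\ge0 .$$
Take $\rho=d(b,z)$ and $\sigma=d(y,z)$, and integrate using (6). For every $y\in\mathbb S^d$,

$$1-\int e^{-(d^2(y,z)-d^2(b,z))/6}\,d\nu=\int J(\rho,d(y,z))\,d\nu+\frac a3(1-\langle b,y\rangle)\ \ge0. \tag{7}$$

Lemma VII.3 with $\rho_t=0$ gives $2\int(1-\langle b,y\rangle)\,dQ_t\ge1/t$ for large $t$, uniformly in $b$ and the data. Integrate (7) against $Q_t$ and use $-\log u\ge1-u$. This yields

$$t\Big(\int m_t\,d\nu-F_\nu(b)\Big)\ge\int\Big[6t\int J(\rho,d(y,z))\,dQ_t(y)+\rho\cot\rho\Big]d\nu(z). \tag{8}$$

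*Step 3: A pointwise bound.* We show that the bracket in (8) is at least $3-\pi^2/4-o(1)$, uniformly. It suffices to consider sequences with $\rho=\rho_t\to\rho_\infty$. If $\rho_\infty=0$, the bracket is at least $1-o(1)$, which is enough.

Otherwise, we claim that, uniformly in $\sigma\in[0,\pi]$,

$$J(\rho,\sigma)\ge(1-o(1))\,\frac{\chi(\rho)}{18}\min\{(\sigma-\rho)^2,t^{-1/2}\}. \tag{9}$$

Since $J$ increases as $\sigma$ moves away from $\rho$, we may assume $|\sigma-\rho|\le t^{-1/4}$. For $\rho_\infty<\pi$, (9) is immediate from the integral. For $\rho_\infty=\pi$, put $s=\pi-\rho$ and $s'=\pi-\sigma$. As $\chi(\pi-v)\sim3\pi/v$ for $v\to0$,
$$J(\rho,\sigma)\sim\frac\pi6\int_{s'}^s\frac{v^2-s'^2}{v^2}\,dv=\frac{\pi(s-s')^2}{6s},$$
which is again (9).

If $0<\rho_\infty<\pi$, then (9) and Lemma VII.3 bound the bracket below by $3-\rho^2-2\rho\cot\rho-o(1)$. The tangent line of $g$ at $\cos\rho$, evaluated at $0$, gives $\rho^2+2\rho\cot\rho\le\pi^2/4$, as required.

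If $\rho_\infty=\pi$, the bracket is at least $(\frac25-o(1))\chi(\rho)+\rho\cot\rho$. This tends to $+\infty$, because $\frac25>\frac13$. ∎

### F. Proof of Theorem IV.2

*Upper bound.* The regret is at most the sum of the regrets of the $\Delta$ copies, so assume $\Delta=1$. By Lemma IV.1 and Hölder's inequality,
$$f_t(x_t)+\frac{3-\pi^2/4-o(1)}t\le\frac1n\sum_im_t(z_{i,t})\le-6\log\int e^{-f_t/6}\,dQ_t .$$
The right sides telescope to $-6\log\int e^{-F/6}\,dQ_1$, where $F=\sum_{t\le T}f_t$.

Let $y^*$ minimize $F$ on the sphere. Semiconcavity gives $F(y)\le F(y^*)+Td^2(y,y^*)$. The telescoped sum is thus at most $\min_{\mathcal X}F+3d\log T+O(1)$. Since $3d-(3-\pi^2/4)=c_d$, the upper bound follows.

*Lower bound.* Take $b\in\mathcal X$ at distance $\rho_0\in(0,\pi/2)$ from the equator. Let $v_1,\dots,v_d$ be an orthonormal basis of $T_b\mathbb S^d$, with $v_1$ pointing toward the equator. The geodesic from $b$ in the unit direction $u$ meets the equator at the distance $\rho\in(0,\pi)$ given by

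$$\cot\rho=\langle u,v_1\rangle\cot\rho_0. \tag{10}$$

Fix a small $\theta>0$, and support $\nu$ on the equator as follows.

- Choose an orthonormal basis $u_1,\dots,u_{d-1}$ of $v_d^\perp\subset T_b\mathbb S^d$ whose sum is $\sqrt{d-1}\,v_1$. The points in these directions are at a common distance $\rho'$, and each receives weight $p'$.
- The two points in the directions $-\sin\theta\,v_1\pm\cos\theta\,v_d$ are at a common distance $\rho''$, and each receives weight $p''$.

Choose the weights so that $(d-1)p'+2p''=1$ and $\sqrt{d-1}\,p'\rho'=2p''\rho''\sin\theta$. Then $b$ is critical, and (10) gives $a=0$. The directions span the tangent space, so $H\succ0$ and the atoms span $o^\perp$. By (6), $b$ is the unique minimizer in $\mathcal X$.

Both $H$ and $\Sigma$ are block diagonal for the splitting $v_d^\perp\oplus\mathbb Rv_d$. Let $\theta\to0$, so that $p'=\Theta(\theta)$ and $\rho''\to\pi/2$. On $\mathbb Rv_d$, the blocks of $H$ and $\Sigma$ tend to $1$ and $\pi^2/4$. On $v_d^\perp$, they equal $p'(1-\rho'\cot\rho')I+O(\theta^2)$ and $p'\rho'^2I+O(\theta^2)$. Hence
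$$\operatorname{tr}(H^{-1}\Sigma)\to\frac{\pi^2}4+\frac{(d-1)\rho'^2}{1-\rho'\cot\rho'}.$$
As $\rho_0\to0$, we have $\rho'\to0$, and this limit tends to $c_d$. Lemma VII.2 completes the proof. ∎

### G. Proof of Theorem IV.3

Write $\ell_y(z)=d^2(y,z)$. The constants $c$ and $C$ may change from line to line.

*Upper bound.* Let $\nu$ be finitely supported in $\mathcal X$, and let $b$ minimize $F_\nu$ on $\mathcal X$. Move each atom by at most $2\varepsilon$ into the open hemisphere. Call the resulting measure $\nu'$, and its minimizer on the hemisphere $b'$. By (7) and the bound $e^{-u}\ge1-u+cu^2$ for $|u|\le\pi^2/6$,
$$\int(\ell_y-\ell_{b'})^2d\nu'\le C\big(F_{\nu'}(y)-F_{\nu'}(b')\big).$$
Moving the atoms back changes each loss by $O(\varepsilon)$, and $F_\nu(b')\ge F_\nu(b)$. Applying the inequality to both $y$ and $b$ therefore gives
$$\int(\ell_y-\ell_b)^2d\nu\le C\big(F_\nu(y)-F_\nu(b)+\varepsilon\big)\qquad(y\in\mathcal X).$$
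Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, there is an absolute $\eta_0>0$ such that $\int e^{-\eta(\ell_y-\ell_b)}d\nu\le1+C\eta^2\varepsilon$ for all $\eta\le\eta_0$.

Let $Q$ be any probability measure on $\mathcal X$. By Jensen's inequality and the minimax theorem for mixed strategies, there is a random $x\in\mathcal X$ with
$$\mathbb E\,\ell_x(z)\le-\frac1\eta\log\int e^{-\eta\ell_y(z)}dQ(y)+C\eta\varepsilon\qquad\text{for all }z\in\mathcal X .$$
Use this rule with exponential weights of rate $\eta$ and the uniform prior on $\mathcal X$. Telescope as in Appendix F, and restrict the final integral to the ball of radius $1/T$ around the comparator. The expected regret is at most $C(\eta^{-1}\log T+\eta\varepsilon T)$. Now optimize over $\eta\le\eta_0$ and interleave $\Delta$ copies.

*Lower bound.* Suppose $F_\nu$ has two minimizers $b,b'$ on $\mathcal X$ with $v:=\int(\ell_b-\ell_{b'})^2d\nu\ge c\varepsilon$. For independent data from $\nu$, every algorithm has expected regret at least $\frac12\mathbb E|Y|$, where $Y=\sum_{t\le T}(\ell_b-\ell_{b'})(z_t)$. The summands are bounded and centered, and $Tv\ge c$, so $\mathbb EY^4\le C(Tv)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge c\sqrt{\varepsilon T}$. It remains to construct $\nu$.

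Let $\varepsilon\le\varepsilon_0$, a small absolute constant, and put $p=\varepsilon/10$. Give weight $(1-p)/2$ to each of the points $\pm\cos\varepsilon\,e_1-\sin\varepsilon\,o$. Spread the weight $p$ evenly over $\pm e_2,\dots,\pm e_d$. By (1), $g(s)\ge\pi^2/4-\pi s+s^2/3$, so
$$F_\nu(x)\ge\frac{\pi^2}4+(1-p)\Big[\pi\sin\varepsilon\,\langle x,o\rangle+\frac{\cos^2\varepsilon}3\langle x,e_1\rangle^2\Big],\qquad F_\nu(e_2)\le\frac{\pi^2}4+\frac{3\pi^2p}4 .$$
A minimizer $b$ thus satisfies $-\sin\varepsilon\le\langle b,o\rangle\le1/3$ and $\langle b,e_1\rangle^2=O(\varepsilon)$. Hence $\sum_{k\ge2}\langle b,e_k\rangle^2\ge1/2$. Its reflection $b'=2\langle b,o\rangle o-b$ is also a minimizer. Since $|g(s)-g(-s)|=2\pi|\arcsin s|\ge2\pi|s|$, we obtain $v\ge c\varepsilon$.

For $\varepsilon>\varepsilon_0$, a single measure suffices. Put a small weight $q$ on $-e_1$. Spread the rest evenly over the points $\operatorname{Exp}_{e_1}(\pm qv_k)$, where $(v_k)$ is an orthonormal basis of $T_{e_1}\mathbb S^d$. For small $q$, all minimizers on the sphere are within $\varepsilon_0$ of $e_1$, and both they and the atoms lie in $\mathcal X$.

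The point $e_1$ is not a minimizer, because $d^2(\cdot,-e_1)$ decreases linearly away from it while the remaining part of $F_\nu$ is stationary there. Reflection in the axis $\mathbb Re_1$ therefore produces two distinct minimizers. They have different distances to some atom, so $v$ is a positive constant. ∎

## References

[1] Z. Cai, E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization for strongly geodesically convex functions," arXiv:2607.20316, 2026.

[2] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779, 2025.

[3] X. Wang, Z. Tu, Y. Hong, Y. Wu and G. Shi, "Online optimization over Riemannian manifolds," *J. Mach. Learn. Res.*, 2023.

[4] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," preprint, 2024.

[5] Z. Cai, E. Sahinoglu and S. Shahrampour, "Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds," arXiv:2609.13646, 2026.

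[6] "Nearly optimal regret for decentralized online Riemannian optimization," arXiv:2612.16122, 2026.

[7] Q. Paris, "Online learning with exponential weights in metric spaces," preprint, 2021.

[8] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," *COLT*, 2000.

[9] V. Vovk, "Competitive on-line statistics," *Int. Stat. Rev.*, 2001.

[10] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, 2015.

[11] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[12] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[13] U. Ghai, Z. Lu and E. Hazan, "Non-convex online learning via algorithmic equivalence," *NeurIPS*, 2022.

[14] W. S. Kendall, "Probability, convexity, and harmonic maps with small image I," *Proc. London Math. Soc.*, 1990.

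[15] B. Afsari, "Riemannian $L^p$ center of mass: existence, uniqueness, and convexity," *Proc. Amer. Math. Soc.*, 2011.

[16] Y. Boukhateb, V.-E. Brunel and A. J. Stromme, "Geometry and barycenters in large CAT($\kappa$) spaces," arXiv:2610.17909, 2026.

[17] C. Schötz, "Weighted power Fréchet means in metric spaces with curvature bounded above," arXiv:2610.00501, 2026.

[18] K. Krakowski, K. Hüper and J. Manton, "On the computation of the Karcher mean on spheres and special orthogonal groups," *RoboMat*, 2007.

[19] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[20] P. Petersen, *Riemannian Geometry*, Springer, 2006.

[21] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.
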